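# PSMGD Revisited: A Short Convergence Proof with No Bias Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic Stochastic Multi-Gradient Descent (PSMGD), due to Xu, Ju, Liu and Yang, recomputes the weights of a multi-objective problem only once every $R$ steps. Its main guarantee is an $\mathcal O(1/\sqrt T)$ bound for non-convex objectives. The weights depend on the sample they multiply, so the update is biased, and much of the existing proof is spent on this bias. We show that it needs no separate theory: by Landau's inequality, it costs no more than two errors already present in the bound. The proof then consists of the usual argument for stochastic gradient descent (SGD) and one additional estimate. It recovers the published inequality with no larger constants and with one of its four terms deleted. The two companion theorems, for convex and strongly convex objectives, need corrections, and we prove corrected versions with the announced rates.

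## 1 Introduction

Training one model for several tasks means reducing several losses at once. This is the multi-objective optimization (MOO) problem

$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].\tag{1}$$

Gradient manipulation methods move along a combination of the $S$ gradients, with weights chosen from the gradients themselves. PSMGD (Xu et al. 2024) saves computation by refreshing these weights periodically and smoothing them with momentum.

Its analysis has three sources of error: the *variance* of the gradients, the *drift* of the weighted objective as the weights move, and the *bias* from using one sample for both the weights and the step. The first two take a line each. For the third, the existing proof bounds the variance of the weights, splits an inner product into three parts around their conditional mean, and tunes Young's inequality. It then handles refresh and reuse steps separately. This raises a question: *does the bias have to be treated as a separate error at all?*

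It does not. For a bounded smooth function, the inner product of a gradient with a noise vector is at most a constant plus a multiple of the squared noise. In the bias, the constant is multiplied by the movement of the weights and becomes drift. The squared noise becomes variance.

**Table 1: Ingredients of the two proofs of the non-convex theorem.**

| | Xu et al. (2024), using Zhou et al. (2022) | This paper |
|---|---|---|
| Variance bound for the weights | used | not used |
| Cross term | three-part decomposition | one display, (9) |
| Refresh and reuse steps | two cases | one case |
| Gradient bound $H$ | used | not used |
| Momentum form of the update | used for the bias and the drift | used only to read off the rate |
| Terms in the bound | four | three |

This paper contributes the following.

- We give a short, self-contained proof of the main (non-convex) theorem of Xu et al., in a stronger form (Theorem 3.5, proved in Appendices A.1–A.3).
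- The same proof shows that for $R\ge S$ the constant in the rate is independent of $S$ (Remark 3.10).
- We prove corrected versions of the two convex theorems (Theorems 3.6 and 3.7). Appendix B shows why corrections are needed.

## 2 Related works

Minimum-norm weights go back to Fliege and Svaiter (2000) and Désidéri (2012). Stochastic versions deal with the resulting bias in two ways.

**1) Changing the gradient estimates:** Liu and Vicente (2021) use growing batches, Fernando et al. (2023) track the gradients, and Chen et al. (2023) draw independent samples. Chen (2026) gives a short analysis of stochastic multi-gradient descent without bounded gradients. It relies on the common-descent inequality for exact minimum-norm weights, which the averaged and reused weights of PSMGD need not satisfy.

**2) Slowing down the weights:** This is the closest work. Zhou et al. (2022) put momentum on the weights and control the bias through their variance. Xu et al. (2024) carry those lemmas over to periodic updates. The tutorial of Jiang et al. (2026) likewise describes PSMGD in terms of a bias and a drift, both controlled by the momentum. We keep the weighted objective that these works use as a potential, and we replace their treatment of the bias.

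Our tools are classical. The descent argument is that of Ghadimi and Lan (2013), and Lemma A.1 is a form of the inequality of Landau (1913). Comparing a sample-dependent coefficient with one fixed before sampling is familiar from adaptive step sizes (Ward, Wu and Bottou 2019), and it also appears inside the variance lemma used by Xu et al. The summation by parts and the convex argument follow Zinkevich (2003). The strongly convex recursion is solved with the weights of Lacoste-Julien, Schmidt and Bach (2012). What is new, to our knowledge, is the absorption of the bias into the drift and the variance at no cost in the constants.

## 3 Periodic stochastic multi-gradient descent

We fix notation, illustrate the idea on one step, recall the algorithm and state the results.

### 3.1 Preliminaries of MOO

Write $[n]=\{1,\dots,n\}$, and let $\Delta$ be the probability simplex in $\mathbb R^S$. For $\lambda\in\Delta$, put

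$$G(x,\lambda)=\sum_{s\in[S]}\lambda_sf_s(x),\qquad \nabla G(x,\lambda)=\sum_{s\in[S]}\lambda_s\nabla f_s(x).$$

**Definition 1 (Pareto stationarity).** A point $x$ is Pareto stationary if $\nabla G(x,\lambda)=0$ for some $\lambda\in\Delta$.

Like Xu et al., we bound $\|\nabla G(x_t,\lambda_t)\|^2$ at the weights the algorithm actually uses. This also bounds the minimum over $\Delta$.

### 3.2 A pedagogical example

*Setting.* Let $f_1=f_2=\sin$ and $x=0$. The sampled derivatives are $1+\xi$ and $1-\xi$, where $\xi$ is a random sign. Start from the weights $(\frac12,\frac12)$ and move a fraction $\beta$ of the way toward the minimum-norm weights.

*Observation 1: The bias is as large as the movement of the weights.* The minimum-norm rule always selects the sampled derivative that equals $0$. The update direction is therefore $1-\beta$ instead of $1$, while the weights move by $\beta$ in the $\ell_1$ norm.

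*Observation 2: The analysis already pays for this movement.* With a step $\eta\le1$, the bias costs $\eta\beta$ in first-order descent. Since $|f_s|\le 1$, the usual drift estimate charges $\beta$ for the same movement. Inequality (9) below is the general form of this comparison.

### 3.3 PSMGD

**Algorithm 1** (Xu et al. 2024). Choose $x_0$, a period $R\ge1$ and deterministic steps $\eta_t>0$. For $t=0,1,\dots$, draw a fresh sample $\xi_t$ and do the following.

1. If $R\mid t$ (refresh), choose $\hat\lambda_t\in\arg\min_{\lambda\in\Delta}\|\sum_s\lambda_s\nabla f_s(x_t,\xi_t)\|^2$ and set $\lambda_t=\alpha_t\lambda_{t-R}+(1-\alpha_t)\hat\lambda_t$, where $\alpha_t\in[0,1]$.
2. Otherwise (reuse), set $\lambda_t=\lambda_{t-1}$.
3. Set $x_{t+1}=x_t-\eta_t\sum_s\lambda_{t,s}\nabla f_s(x_t,\xi_t)$.

The weights start in $\Delta$, for example with $\lambda_0=\hat\lambda_0$, and so remain there. The momentum $\alpha_t$ may depend on the samples up to and including $\xi_t$. For $t\ge1$, the movement of the weights is

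$$\delta_t:=\|\lambda_t-\lambda_{t-1}\|_1=\begin{cases}(1-\alpha_t)\|\hat\lambda_t-\lambda_{t-R}\|_1&\text{if }R\mid t,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$

### 3.4 Convergence analysis

Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. It determines $x_t$ and $\lambda_{t-1}$. Write $\varepsilon_{t,s}=\nabla f_s(x_t,\xi_t)-\nabla f_s(x_t)$.

**Assumption 3.1 (Smoothness).** Each $\nabla f_s$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 3.2 (Bounded variance).** $\mathbb E[\varepsilon_{t,s}\mid\mathcal F_t]=0$ and $\mathbb E[\|\varepsilon_{t,s}\|^2\mid\mathcal F_t]\le\sigma^2$.

**Assumption 3.3 (Bounded weights).** $\lambda_{t,s}\le B$ for all $t,s$. In particular, $SB\ge1$.

**Assumption 3.4 (Bounded gradient, for the convex cases only).** $\|\nabla f_s(x_t)\|\le H$ for all $t,s$.

**Theorem 3.5 (Non-convex functions).** *Let Assumptions 3.1–3.3 hold, and let $|f_s|\le F$ on $\mathbb R^d$ for every $s$. If the steps are non-increasing and at most $1/L$, then*

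$$\frac1T\sum_{t\in[T]}\mathbb E\|\nabla G(x_t,\lambda_t)\|^2\le\frac{4F}{T\eta_T}+\frac{2F}{T}\sum_{t\in[T]}\frac{\mathbb E\delta_t}{\eta_t}+\frac{2LS^2B^2\sigma^2}{T}\sum_{t\in[T]}\eta_t.\tag{3}$$

*For any non-increasing steps $\eta_t=\Theta(1/\sqrt t)$, whether or not they start below $1/L$, the choice*

$$1-\alpha_t=\min\Big\{\frac{\eta_t}{\eta_1},\ \frac{\eta_t}{\eta_1\sqrt t\,\|\hat\lambda_t-\lambda_{t-R}\|_\infty}\Big\}\tag{4}$$

*makes the left side of (3) of order $\mathcal O(1/\sqrt T)$.*

In the next two theorems $\alpha_t$ is deterministic. Put $\beta_t=1-\alpha_t$ if $R\mid t$, and $\beta_t=0$ otherwise.

**Theorem 3.6 (General convex functions).** *Let Assumptions 3.1–3.4 hold, with each $f_s$ convex and the steps non-increasing. Suppose $\|x_t-x_*\|\le D$ for a fixed point $x_*$ and all $t$. Then*

$$\sum_{t\in[T]}\mathbb E[G(x_t,\lambda_t)-G(x_*,\lambda_t)]\le\frac{D^2}{2\eta_T}+2\sqrt S D\sigma\sum_{t\in[T]}\beta_t+(H^2+S^2B^2\sigma^2)\sum_{t\in[T]}\eta_t.\tag{5}$$

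*For constant steps, $D^2$ may be replaced by $\mathbb E\|x_1-x_*\|^2$. For $\eta_t=1-\alpha_t=1/\sqrt t$, the average gap is at most $\mathcal O(1/\sqrt T)$.*

**Theorem 3.7 ($\mu$-strongly convex functions).** *Let Assumptions 3.1–3.4 hold, with each $f_s$ $\mu$-strongly convex. Let $x_t^*$ minimize $G(\cdot,\lambda_t)$, and suppose $|f_s|\le F$ at all the points $x_t$ and $x_t^*$. Then $u_t=\mathbb E[G(x_t,\lambda_t)-G(x_t^*,\lambda_t)]$ satisfies, for $t\ge1$,*

$$u_{t+1}\le(1-2\mu\eta_t)u_t+L\eta_t^2(H^2+S^2B^2\sigma^2)+4F\beta_{t+1}+4\sqrt SH\sigma\eta_t\beta_t.\tag{6}$$

*If $\eta_t=c/t$ with $c\ge1/\mu$, and $1-\alpha_t\le\eta_t^2$, then for $T\ge3$*

$$u_T\le\frac{c^2\Phi\,T}{(T-1)(T-2)}=\mathcal O(1/T),\qquad \Phi=L(H^2+S^2B^2\sigma^2)+\frac{4F+4\sqrt SH\sigma}{R}.$$

**Remark 3.8 (Theorem 3.5 contains the published theorem).** By (2), the bound of Xu et al. is the right side of (3) with two changes. Their first term is larger by the factor $SB\ge1$, and they add the nonnegative term

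$$\frac{4S^{3/2}B^2H\sigma}{T}\sum_{R\mid t}(1-\alpha_t).$$

Thus (3) implies their inequality term by term, and (4) is their schedule. Their statement leaves three conditions implicit that their proof invokes: $|f_s|\le F$ is two-sided, the steps are non-increasing, and the steps are below $1/L$. None can simply be dropped (Appendix B.1). Other conventions for indexing and initialization are covered in Appendix B.2.

**Remark 3.9 (The convex theorems).** Theorems 3.6 and 3.7 keep the announced rates but differ from the printed statements. The printed convex inequality can fail for decreasing steps. The printed strongly convex hypotheses are contradictory on $\mathbb R^d$. When they are restricted to the trajectory, the recursion and both schedules need repair. See Appendices B.3 and B.4.

**Remark 3.10 (Backpropagation complexity).** In Theorem 3.5, take $\eta_t=c/\sqrt t$ with $c\le1/L$, and use (4). The same proof then gives (Appendix A.6)

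$$\frac1T\sum_{t\in[T]}\mathbb E\|\nabla G(x_t,\lambda_t)\|^2\le\frac{4(1+S/R)(F/c+cL\sigma^2)}{\sqrt T}.$$

Steps $1,\dots,T$ use at most $(1+S/R)T$ backpropagations. For $R\ge S$, accuracy $\epsilon$ therefore costs $\mathcal O(\epsilon^{-2})$ backpropagations after the initial step, with a constant independent of $S$.

## 4 Conclusion

For bounded smooth objectives, the bias of PSMGD is dominated by its drift and its variance. This reduces the main convergence theorem to the SGD argument and removes one term from the bound. The proof of (3) never uses the period, the momentum or the minimum-norm rule. It therefore applies to any method that chooses weights in the simplex from the samples seen so far.

# Appendix

## A Proof

### A.1 Notation

Put $a_t=\nabla G(x_t,\lambda_t)$ and $e_t=\sum_s\lambda_{t,s}\varepsilon_{t,s}$, so that $x_{t+1}=x_t-\eta_t(a_t+e_t)$. The triangle inequality in $L^2$ gives $\mathbb E\|e_t\|^2\le S^2B^2\sigma^2$.

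Every function $h$ with an $L$-Lipschitz gradient satisfies Taylor's inequality

$$|h(x+v)-h(x)-\langle\nabla h(x),v\rangle|\le\tfrac L2\|v\|^2.\tag{7}$$

This applies to each $f_s$, and to $G(\cdot,\lambda)$ for $\lambda\in\Delta$.

### A.2 Auxiliary Lemma

**Lemma A.1 (Landau).** *If $|f|\le F$ on $\mathbb R^d$ and $\nabla f$ is $L$-Lipschitz, then for all $x,v$,*

$$|\langle\nabla f(x),v\rangle|\le F/2+L\|v\|^2.\tag{8}$$

*Proof.* By (7) at $2v$ and at $-2v$, the number $4\langle\nabla f(x),v\rangle$ is within $4L\|v\|^2$ of $f(x+2v)-f(x-2v)$, which lies in $[-2F,2F]$. ∎

Taking $v=\nabla f(x)/(2L)$ gives $\|\nabla f(x)\|^2\le2LF$. In particular, all expectations in the next proof are finite.

### A.3 Proof for Non-convex Functions

*Proof of Theorem 3.5.* Let $K_t=F\,\mathbb E\delta_t+L\eta_t^2S^2B^2\sigma^2$, the drift plus the variance of step $t$.

**The cross term is at most $K_t$.** Fix $t\ge1$ and set

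$$p_{rs}=\lambda_{t,r}\lambda_{t,s}-\lambda_{t-1,r}\lambda_{t-1,s}=(\lambda_{t,r}-\lambda_{t-1,r})\lambda_{t,s}+\lambda_{t-1,r}(\lambda_{t,s}-\lambda_{t-1,s}).$$

The first form gives $|p_{rs}|\le B^2$, and the second gives $\sum_{r,s}|p_{rs}|\le2\delta_t$. Each term $\lambda_{t-1,r}\lambda_{t-1,s}\langle\nabla f_r(x_t),\varepsilon_{t,s}\rangle$ has mean zero given $\mathcal F_t$. Subtracting these terms from $\langle a_t,e_t\rangle$ and applying (8) gives

$$\eta_t|\mathbb E\langle a_t,e_t\rangle|=\Big|\mathbb E\sum_{r,s}p_{rs}\langle\nabla f_r(x_t),\eta_t\varepsilon_{t,s}\rangle\Big|\le\mathbb E\sum_{r,s}|p_{rs}|\Big(\frac F2+L\eta_t^2\|\varepsilon_{t,s}\|^2\Big)\le K_t.\tag{9}$$

**Descent.** Put $\gamma_t=\eta_t(1-L\eta_t/2)$. Apply (7) to $G(\cdot,\lambda_t)$ with $v=-\eta_t(a_t+e_t)$ and expand the square:

$$\gamma_t\|a_t\|^2\le G(x_t,\lambda_t)-G(x_{t+1},\lambda_t)+\tfrac12L\eta_t^2\|e_t\|^2-(1-L\eta_t)\eta_t\langle a_t,e_t\rangle.\tag{10}$$

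Let $V_t=F+\mathbb E\,G(x_t,\lambda_{t-1})\in[0,2F]$. Take expectations in (10), using $G(x_t,\lambda_t)\le G(x_t,\lambda_{t-1})+F\delta_t$, the bound (9), and $1-L\eta_t\ge0$:

$$\gamma_t\,\mathbb E\|a_t\|^2\le V_t-V_{t+1}+K_t+(1-L\eta_t)K_t=V_t-V_{t+1}+\gamma_t\frac{2K_t}{\eta_t}.\tag{11}$$

**Summation.** The map $\eta\mapsto\eta(1-L\eta/2)$ is increasing on $(0,1/L]$, so $\gamma_t$ is non-increasing. Hence

$$\sum_{t=1}^T\frac{V_t-V_{t+1}}{\gamma_t}\le\frac{V_1}{\gamma_1}+\sum_{t=2}^TV_t\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)\le\frac{\max_{t\le T}V_t}{\gamma_T}.\tag{12}$$

This is at most $4F/\eta_T$, because $\gamma_T\ge\eta_T/2$. Dividing (11) by $T\gamma_t$ and summing proves (3).

**Rate.** By (2) and (4), $\delta_t/\eta_t\le S/(\eta_1\sqrt t)$. All three terms of (3) are then $\mathcal O(1/\sqrt T)$. If finitely many initial steps exceed $1/L$, start the summation after them and bound each omitted $\|a_t\|^2$ by $2LF$. ∎

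### A.4 Proof for General Convex Functions

*Proof of Theorem 3.6.* By (2) and Assumption 3.2,

$$\delta_t\le2\beta_t,\qquad \mathbb E\max_s\|\varepsilon_{t,s}\|\le\Big(\sum_s\mathbb E\|\varepsilon_{t,s}\|^2\Big)^{1/2}\le\sqrt S\sigma.\tag{13}$$

Subtracting mean-zero terms as in (9), we obtain

$$|\mathbb E\langle e_t,x_t-x_*\rangle|=\Big|\mathbb E\sum_s(\lambda_{t,s}-\lambda_{t-1,s})\langle\varepsilon_{t,s},x_t-x_*\rangle\Big|\le2\sqrt SD\sigma\beta_t.$$

Let $W_t=\mathbb E\|x_t-x_*\|^2\in[0,D^2]$. Convexity and the update rule give

$$\begin{aligned}\mathbb E[G(x_t,\lambda_t)-G(x_*,\lambda_t)]&\le\mathbb E\langle a_t,x_t-x_*\rangle\\&=\frac{W_t-W_{t+1}}{2\eta_t}-\mathbb E\langle e_t,x_t-x_*\rangle+\frac{\eta_t}2\mathbb E\|a_t+e_t\|^2.\end{aligned}$$

The last term is at most $\eta_t(H^2+S^2B^2\sigma^2)$. Summing, and applying (12) with $(W_t,2\eta_t)$ in place of $(V_t,\gamma_t)$, proves (5). For constant steps, the first term telescopes to at most $W_1/(2\eta_1)$. The rate follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

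### A.5 Proof for Strongly-Convex Functions

*Proof of Theorem 3.7.* Changing the weights at two points and using the minimality of $x_t^*$ gives

$$G(x_{t+1},\lambda_{t+1})-G(x_{t+1}^*,\lambda_{t+1})\le G(x_{t+1},\lambda_t)-G(x_t^*,\lambda_t)+2F\delta_{t+1}.$$

By (7),

$$G(x_{t+1},\lambda_t)\le G(x_t,\lambda_t)-\eta_t\|a_t\|^2-\eta_t\langle a_t,e_t\rangle+L\eta_t^2(H^2+\|e_t\|^2).$$

Strong convexity gives $\|a_t\|^2\ge2\mu[G(x_t,\lambda_t)-G(x_t^*,\lambda_t)]$. The equality in (9), together with $\sum_{r,s}|p_{rs}|\le2\delta_t$ and (13), gives $|\mathbb E\langle a_t,e_t\rangle|\le4\sqrt SH\sigma\beta_t$. These four inequalities prove (6).

Under the stated schedule, $1-\alpha_t\le\min\{1,\eta_t^2\}\le\eta_t$ and $1-\alpha_{t+1}\le\eta_t^2$. Since $u_t\ge0$, (6) yields $u_{t+1}\le(1-2/t)u_t+c^2\Phi_t/t^2$, where

$$\Phi_t=L(H^2+S^2B^2\sigma^2)+4F\,\mathbf 1\{R\mid t+1\}+4\sqrt SH\sigma\,\mathbf 1\{R\mid t\}.$$

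Therefore $t(t-1)u_{t+1}\le(t-1)(t-2)u_t+c^2\Phi_t$. Summing over $2\le t\le T-1$ gives $(T-1)(T-2)u_T\le c^2T\Phi$. ∎

### A.6 Proof of Remark 3.10

In Appendix A.3, the quantity $S^2B^2\sigma^2$ serves only as a bound on $\mathbb E\|e_t\|^2$ and on $\mathbb E\sum_{r,s}|p_{rs}|\|\varepsilon_{t,s}\|^2$. By convexity, $\|e_t\|^2\le\sum_s\lambda_{t,s}\|\varepsilon_{t,s}\|^2$.

At a reuse step, $p_{rs}=0$ and $\lambda_t$ is $\mathcal F_t$-measurable, so $\sigma^2$ bounds both expectations. At a refresh step, $\sum_r|p_{rs}|\le\lambda_{t,s}+\lambda_{t-1,s}\le1+\lambda_{t-1,s}$, so $(S+1)\sigma^2$ bounds both. The proof thus gives

$$\sum_{t\in[T]}\mathbb E\|a_t\|^2\le\frac{4F\sqrt T}{c}+\sum_{t\in[T]}\frac{2cL\sigma^2}{\sqrt t}+\sum_{t\in[T],\,R\mid t}\frac{2S(F/c+cL\sigma^2)}{\sqrt t}.$$

The sum of $t^{-1/2}$ is at most $2\sqrt T$ over $[T]$, and at most $2\sqrt T/R$ over the multiples of $R$ in $[T]$. ∎

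## B Supplement to the Statements

Nothing in this section is used in Appendix A. In the single-objective examples, $S=B=1$ and $\sigma=0$.

### B.1 The implicit conditions of the non-convex theorem

Take $f=-\cos$ and $x_0=\pi/2$, so that $F=L=1$. With $\eta_t=\pi$, the iterates alternate between $\pm\pi/2$. The average squared gradient is $1$, while the published bound is $4/(\pi T)$. Some upper bound on the steps is therefore needed.

If instead all steps before $\eta_T=1$ are tiny, the average is close to $1$ and the bound is $4/T$. So monotonicity cannot be omitted.

Finally, take $f=-\sqrt{1+x^2}$, $x_0=1$ and $\eta_t=1$. Then $f'(x_t)^2\ge\frac12$ for all $t$, so an upper bound on $f$ alone is not enough.

### B.2 Other conventions

*Averaging over $t=0,\dots,T-1$.* At $t=0$, inequality (7) with $v=-(1-L\eta_0)\eta_0e_0$ gives

$$G(x_0,\lambda_0)-(1-L\eta_0)\eta_0\langle a_0,e_0\rangle\le F+\tfrac12L\eta_0^2\|e_0\|^2.$$

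Hence (10) implies (11) at $t=0$, with $V_0=2F$ and $\delta_0=0$. So (3) also holds with all sums taken over this range, even when $\lambda_0$ depends on $\xi_0$.

*Weights initialized off the simplex.* Xu et al. formally allow $\sum_s\lambda_{t,s}\ge1$, although their proof treats $G(\cdot,\lambda_t)$ as $L$-smooth. Appendix A.3 needs only nonnegative weights of total mass at most $1$. If the mass is at most $M\le SB$, apply that argument to the weights $\lambda_t/M$ and the objectives $Mf_s$. The first term of (3) becomes $4MF/(T\eta_T)\le4SBF/(T\eta_T)$. The only other change is that $L$ becomes $ML$, the corresponding smoothness constant of $G(\cdot,\lambda_t)$.

### B.3 The printed convex inequality

For $S=B=1$ and $\sigma=0$, Xu et al. bound the average gap by

$$\frac{\|x_1-x_*\|^2}{T\eta_1}+\frac{2H^2}{T}\sum_{t\in[T]}\eta_t.$$

Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\frac12$ otherwise, so that $H=L=1$ and $x_*=0$. Take $\eta_t=1/\sqrt t$, $T=100$ and $x_1=40$. Then $x_t\ge20$ for all $t\in[T]$, and the average gap is at least $19.5$. The printed bound is at most $16.4$. This is why (5) has $\eta_T$ in its first term.

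### B.4 The printed strongly convex theorem

A strongly convex function on $\mathbb R^d$ is unbounded above, so the printed hypotheses cannot hold globally. Suppose the bounds are read along the trajectory, as in Theorem 3.7. Three problems remain.

*The recursion.* When $\sigma=0$ and $R$ divides neither $t$ nor $t+1$, the printed recursion says $u_{t+1}\le(1-2\mu\eta_t)u_t$. For $f=x^2/2$ we have $u_{t+1}=(1-\eta_t)^2u_t$, which is larger whenever $u_t>0$.

*The step size.* For the same $f$, the printed constant step $c/T$ gives $u_T\to e^{-2c}u_0$. We use $c/t$ instead.

*The momentum.* The proof of Xu et al. takes $1-\alpha_t=\eta_t$, which does not ensure the rate $\mathcal O(1/T)$. To see this, let $b\in\mathbb R^3$ be a unit vector, and put

$$f_1=\tfrac12\|x\|^2,\qquad f_2=\tfrac12\|x-b\|^2,\qquad \varepsilon_{t,s}=s\,\xi_t\,n(x_t)\quad(s=1,2).$$

Here $\xi_t$ is a random sign, and $n(x)$ is a measurably chosen unit vector orthogonal to $x$ and $b$. Take $R=8$, $x_0=3b$ and $\eta_t=1-\alpha_t=\min\{1,2/t\}$, read as $1$ at $t=0$. The iterates stay in the ball of radius $3$.

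Write $z_t=\langle x_t,b\rangle$ and $w_t=\lambda_{t,2}$, so that $z_{t+1}=z_t-\eta_t(z_t-w_t)$. The minimum-norm rule minimizes $(z_t-w)^2+(1+w)^2$ over $w\in[0,1]$. It returns $w=1$ at $t=0$, and $w=0$ whenever $z_t\le1$. Hence $z_t\in[0,1]$ for $t\ge1$, both sequences are deterministic, and

$$w_t=\prod_{1\le k\le t/8}\Big(1-\frac1{4k}\Big)=\Theta(t^{-1/4}).$$

Since $x_t^*=w_tb$, we have $u_t\ge(z_t-w_t)^2/2$. If $u_t=\mathcal O(1/t)$, then $z_t-w_t=\mathcal O(t^{-1/2})$. It follows that $z_t\to0$ and

$$z_t=\sum_{k\ge t}\eta_k(z_k-w_k)=\mathcal O(t^{-1/2}).$$

This forces $w_t=\mathcal O(t^{-1/2})$, a contradiction.
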